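# The sparsest form of the Xia–Yuan linearization and the exponent of matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linearizations of Kaufman and Broeckx (KBL) and of Xia and Yuan (XYL) for the Koopmans–Beckmann quadratic assignment problem have $O(n^2)$ variables and constraints, but $\Theta(n^4)$ nonzero coefficients on dense data. We ask how few nonzeros suffice when auxiliary variables and arbitrary preprocessing are allowed. The data are nonnegative with zero diagonals, and relaxations are compared at every doubly stochastic matrix. We prove that reproducing the continuous relaxation of XYL, or of KBL, takes $n^{\omega+o(1)}$ nonzeros in the worst case, where $\omega$ is the exponent of matrix multiplication. For linearizations that need only be at least as tight, we prove the worst-case lower bound $\Omega(n^{\sigma}/\log n)$ with $\sigma=(12+4\omega)/(12-\omega)$. Hence linearizations as tight as XYL with $n^{2+o(1)}$ nonzeros exist for all such data if and only if $\omega=2$. Without a tightness requirement, $O(n^2\log n)$ nonzeros suffice.

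**Keywords:** quadratic assignment problem, linearization, extended formulation, sparsity, matrix multiplication

## 1 Introduction

Given $n\times n$ matrices $A=(a_{ik})$ of flows and $B=(b_{jl})$ of distances, the quadratic assignment problem (QAP) of Koopmans and Beckmann [13] is

$$\min_{X\in\Pi_n}\ f(X)=\sum_{i,j}x_{ij}\,g_{ij}(X),\qquad g_{ij}(X)=\sum_{k,l}a_{ik}b_{jl}x_{kl}. \tag{1.1}$$

Here $\Pi_n$ is the set of permutation matrices. Its convex hull, the set of doubly stochastic matrices, is denoted by $S_n$.

Kaufman and Broeckx [12] turned (1.1) into a mixed integer linear program with $O(n^2)$ variables and constraints. Xia and Yuan [19] tightened it at no cost in size, so that its relaxation dominates the Gilmore–Lawler bound. The linearization of Adams and Johnson [1] is tighter still [11], but has $\Theta(n^4)$ variables. Later work on compact linearization [16] also measures size by variables and constraints.

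However, each form $g_{ij}$ has about $n^2$ terms. On dense data the small linearizations therefore have $\Theta(n^4)$ nonzero coefficients, the same order as that of Adams and Johnson. New variables for the entries of $XB^T$ bring this down to $O(n^3)$. In this paper we study how far such reductions can go. Let $\omega$ be the exponent of matrix multiplication and put

$$\sigma=\frac{12+4\omega}{12-\omega},\qquad\text{so that}\qquad 2+\tfrac35(\omega-2)\le\sigma\le\omega. \tag{1.2}$$

Table 1 lists our results, for nonnegative data with zero diagonals. Relaxations are compared as functions on $S_n$.

**Table 1.** Number of nonzero coefficients

| Requirement on the linearization | Upper bound | Lower bound |
|---|---|---|
| Same relaxation as XYL or KBL, worst case | $O(n^{\omega+\varepsilon})$ | $\lfloor n/6\rfloor^{\omega}$ |
| Same relaxation, almost every instance | $O(n^{\omega+\varepsilon})$ | $\Omega(n^\sigma/\log n)$ |
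| At least as tight as XYL or KBL, worst case | $O(n^{\omega+\varepsilon})$ | $\Omega(n^\sigma/\log n)$ |
| No tightness requirement | $O(n^2\log n)$ | $\Omega(n^2)$ (trivial) |

No proof depends on the value of $\omega$. With the recent bound $\omega\le 9/4$ [17], see also [15], the first three upper bounds become $O(n^{9/4+\varepsilon})$.

The lower bounds are the main contribution. They allow the coefficients, and their positions, to depend on the instance in any way. Algebraically independent data have been used before to bound extended formulations, by counting parameters [8]. A QAP has only $2n^2$ parameters, so that count cannot exceed quadratic order, and we know of no stronger earlier bound for our question.

We instead differentiate a formulation with respect to the data and read off an algorithm for matrix multiplication. Differentiating a computation is a classical device in algebraic complexity [5, 7, 18]. The upper bounds adapt known ideas: fast matrix multiplication for Kronecker products (see, e.g., [3, Section 8]) and sorting networks in formulations over permutations [9, 10].

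Section 2 reviews the linearizations and the algebraic facts we need. Section 3 gives the sparse formulations, and Section 4 gives the matching lower bound. Tighter linearizations and typical instances are treated in Section 5. Section 6 concludes.

## 2 The small linearizations and matrix multiplication

### 2.1 *The linearizations and their relaxations*

Throughout we make the assumption under which Xia and Yuan compare relaxations.

**Assumption 2.1.** *The matrices $A$ and $B$ are nonnegative and have zero diagonals.*

Define

$$u_{ij}=\max_{X\in\Pi_n}g_{ij}(X),\quad \ell^0_{ij}=0,\quad \ell^1_{ij}=\min_{X\in\Pi_n}g_{ij}(X),\quad \ell^2_{ij}=\min_{X\in\Pi_n,\ x_{ij}=1}g_{ij}(X).$$

By the rearrangement inequality, the maximum is attained with $x_{ij}=1$. For $\nu=0,1,2$, the continuous relaxations of KBL, XYL1 and XYL2 in [19] are therefore

$$\min\Big\{z:\ z=\sum_{i,j}y_{ij},\ \ y_{ij}\ge \ell^\nu_{ij}x_{ij},\ \ y_{ij}\ge u_{ij}(x_{ij}-1)+g_{ij}(X),\ \ X\in S_n\Big\}. \tag{2.1}$$

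For fixed $X$, the value of (2.1) is

$$\Phi_\nu(X)=\sum_{i,j}\ell^\nu_{ij}x_{ij}+\sum_{i,j}\max\{0,h_{ij}(X)\}, \tag{2.2}$$

where

$$h_{ij}(X)=g_{ij}(X)-u_{ij}+(u_{ij}-\ell^\nu_{ij})x_{ij}.$$

We have $\Phi_0\le\Phi_1\le\Phi_2$ on $S_n$, and all three equal $f$ on $\Pi_n$.

A *model* is a finite system of linear equations and inequalities, with real coefficients, in $X$, an objective variable $z$ and auxiliary variables $w$. It is required to include the constraints $X\in S_n$. Its number of *nonzeros* is the number of nonzero entries in its constraint matrix, and is thus at least $3n^2$. Its *value function* is the convex function

$$\psi(X)=\inf\{z:\ (X,z,w)\text{ is feasible for some }w\}.$$

We call a model

- a *linearization* if $\psi=f$ on $\Pi_n$;
- *equivalent to $\Phi_\nu$* if $\psi=\Phi_\nu$ on $S_n$;
- *as tight as $\Phi_\nu$* if $\psi\ge\Phi_\nu$ on $S_n$ and $\psi\le f$ on $\Pi_n$.

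The condition $\psi\le f$ on $\Pi_n$ holds for the relaxation of any exact formulation, including one with additional integer variables.

By convex duality, $\psi\ge\Phi_\nu$ means that the model gives at least as good a bound whatever linear cost $\sum c_{ij}x_{ij}$ is added to (1.1). Comparing the bounds for a single cost would be vacuous, since one could append a constraint $z\ge\text{constant}$.

### 2.2 *Tensor rank and derivations*

A *product* is a linear form in the entries of one matrix times a linear form in the entries of another. Let $R(a,b,c)$ be the least number of products whose real span contains all entries of $GH$, where $G$ is $a\times b$ and $H$ is $b\times c$. Then $\omega=\inf_{b\ge2}\log_bR(b,b,b)$. The following facts can be found in [6, Chapter 15].

**Theorem 2.1.** *The exponent $\omega$ is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$. Moreover, $R(a,b,c)\ge(abc)^{\omega/3}$.*

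A *derivation* is a $\mathbb Q$-linear map $D:\mathbb R\to\mathbb R$ with $D(\alpha\beta)=\alpha D\beta+\beta D\alpha$. It vanishes on $\mathbb Q$, and we apply it to matrices entrywise. In characteristic zero, derivations extend to every extension field [14, Chapter VIII]. This gives the next result.

**Theorem 2.2.** *If $\tau_1,\dots,\tau_k\in\mathbb R$ are algebraically independent over $\mathbb Q$, there are derivations $D_1,\dots,D_k$ with $D_i\tau_i=1$ and $D_i\tau_j=0$ for $j\ne i$.*

We call $D_i$ the partial derivative with respect to $\tau_i$. Almost every point of $\mathbb R^k$ has algebraically independent coordinates.

## 3 Two sparse linearizations

**Theorem 3.1.** *For every $\varepsilon>0$ and $\nu\in\{0,1,2\}$, every instance has a model equivalent to $\Phi_\nu$ with $O(n^{\omega+\varepsilon})$ nonzeros.*

**Proof** Choose $b$ and a rational bilinear algorithm for $b\times b$ matrices with at most $b^{\omega+\varepsilon}$ products. Used recursively, it multiplies $n\times n$ matrices in $O(n^{\omega+\varepsilon})$ steps. Each step is an addition, a multiplication by a rational constant, or a multiplication of a linear form in the first factor by a linear form in the second.

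If one factor is constant, its linear forms can be evaluated in advance. Each remaining step then defines a new variable by a linear equation with at most three nonzeros.

Do this for $XB^T$ and then for $A(XB^T)$. The output variables are forced to equal the $g_{ij}(X)$. Writing (2.1) with these variables adds $O(n^2)$ nonzeros. ■

Matrix multiplication can be avoided if only integral points matter.

**Proposition 3.2.** *Every instance has a linearization with $O(n^2\log n)$ nonzeros.*

**Proof** Let $X\in\Pi_n$, with $x_{i\pi(i)}=1$. Give location $j$ the key $\pi^{-1}(j)$. Each binary digit of this key is a sum of entries in column $j$ of $X$, so defining all digits takes $O(n^2\log n)$ nonzeros.

Sort the keys by a network with $O(n\log n)$ comparators [2], each built from $O(\log n)$ AND and NOT gates. On binary inputs, the usual linear constraints for these gates force the correct outputs. For each comparator we thus obtain a variable $t$ that equals 1 if the comparator swaps and 0 otherwise.

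Apply the same swaps to the rows of $B$ and then to its columns. With $\beta=\max b_{jl}$, the conditional swap of a pair $(p,p')$ into $(r,r')$ is described by

$$r+r'=p+p',\qquad |r-p|\le\beta t,\qquad |r-p'|\le\beta(1-t).$$

There are $2n$ pairs per comparator. The final entry in position $(i,k)$ is $b_{\pi(i)\pi(k)}$. Let $z$ be the sum of these entries with weights $a_{ik}$. ■

## 4 A matching lower bound

We first extract a sparse system of equations from an arbitrary model. Suppose that $\psi$ is finite on $S_n$, and let $X^0\in S_n$. Denote by $T(X^0)$ the set of pairs $(V,t)$ such that

$$X^0+\epsilon V\in S_n\quad\text{and}\quad\psi(X^0+\epsilon V)=\psi(X^0)+\epsilon t$$

for all sufficiently small $\epsilon$ of either sign.

**Lemma 4.1.** *There is a matrix $E$, consisting of rows of the constraint matrix, such that $T(X^0)$ is the projection of $\ker E$ onto the coordinates $(X,z)$.*

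**Proof** Let $F$ be the nonempty polyhedron of feasible points with $X=X^0$ and $z=\psi(X^0)$. Take $v^0$ in its relative interior, and let $E$ consist of the rows active at $v^0$. These rows are active on all of $F$.

Let $v=(V,t,w)\in\ker E$. Then $v^0+\epsilon v$ is feasible for small $|\epsilon|$, so $\psi(X^0+\epsilon V)\le\psi(X^0)+\epsilon t$ for both signs of $\epsilon$. Convexity forces equality.

Conversely, let $(V,t)\in T(X^0)$. For small $\epsilon>0$, choose feasible points $v^\pm$ that project to $(X^0\pm\epsilon V,\ \psi(X^0)\pm\epsilon t)$. Their midpoint lies in $F$, so the rows of $E$ are active at both. Hence $(v^+-v^-)/(2\epsilon)$ lies in $\ker E$ and projects to $(V,t)$. ■

**Lemma 4.2.** *Let $\varphi$ be orthogonal to $\ker E$. There is a vector $\lambda$ such that, for all derivations $D,D'$ and all $v\in\ker E$,*

$$(D\varphi)^Tv=\lambda^T(DE)v, \tag{4.1}$$

$$(DD'\varphi)^Tv=(D\lambda)^T(D'E)v+(D'\lambda)^T(DE)v+\lambda^T(DD'E)v. \tag{4.2}$$

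**Proof** Write $\varphi^T=\lambda^TE$ and apply the product rule once or twice. Then multiply by $v$. The terms containing $Ev$ vanish. ■

Note that $DE$ is zero wherever $E$ is zero. We now give an instance in which $\Omega(n^2)$ of the maxima in (2.2) are at their breakpoints simultaneously.

**Example 4.1.** *Let $n\ge6$ and $q=\lfloor n/6\rfloor$. Let $M=(m_{ik})$ be a positive $q\times q$ matrix with algebraically independent entries. The matrix $A$ is symmetric, and its nonzero entries above the diagonal are*

$$a_{i,q+k}=m_{ik},\qquad a_{i,2q+i}=1,\qquad i,k\le q.$$

*The matrix $B$ is the metric whose off-diagonal entries all equal 2, except that $b_{j,q+j}=b_{q+j,j}=1$ for $j\le q$.*

**Theorem 4.3.** *For Example 4.1 and each $\nu\in\{0,1,2\}$, every model equivalent to $\Phi_\nu$ has at least $R(q,q,q)\ge q^\omega$ nonzeros.*

**Proof** Let $i,j\le q$. Row $i$ of $A$ has $q+1\le n-2$ nonzero entries, and row $j$ of $B$ has $n-2$ entries equal to 2. Thus

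$$u_{ij}=2\sum_ka_{ik},\qquad \ell^2_{ij}=u_{ij}-\max_ka_{ik}.$$

In particular, $\delta_{ij}:=u_{ij}-\ell^\nu_{ij}>0$. Put $\xi_{kj}(X)=2x_{kj}+x_{k,q+j}$. On the affine hull of $S_n$ we have $\sum_lb_{jl}x_{kl}=2-\xi_{kj}(X)$, and so

$$h_{ij}(X)=\delta_{ij}x_{ij}-\sum_{k=1}^qm_{ik}\,\xi_{q+k,j}(X)-\xi_{2q+i,j}(X). \tag{4.3}$$

The right side is a homogeneous linear form in the upper left $3q\times3q$ corner of $X$.

Let $\Lambda$ be the affine space of matrices whose row and column sums equal 1 and on which the $q^2$ forms (4.3) vanish. We claim that $\Lambda$ contains a positive matrix.

Choose positive values for the corner entries other than the $x_{ij}$ with $i,j\le q$. Solving $h_{ij}=0$ for the latter gives positive values. Scale the corner so that its entries have sum $\theta<1$. Complete each of the first $3q$ rows and columns to sum 1, using equal entries outside the corner. Set all remaining entries to $(n-6q+\theta)/(n-3q)^2$. The result is positive and lies in $\Lambda$, which proves the claim.

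By avoiding finitely many proper affine subspaces of $\Lambda$, we can choose a positive $X^0\in\Lambda$ such that each of the $n^2$ functions $h_{ij}$ either vanishes on all of $\Lambda$ or is nonzero at $X^0$.

A sum of convex functions is affine on a segment only if every summand is. By (2.2), $\Phi_\nu$ is therefore affine near $X^0$ along a direction $V$ with zero row and column sums exactly when every $h_{ij}$ that vanishes at $X^0$ is constant along $V$. These directions form the space $\Lambda-X^0$. Let $E$ be given by Lemma 4.1. Then the projection of $\ker E$ onto the $X$-coordinates is $\Lambda-X^0$.

For $Y\in\mathbb R^{q\times q}$, consider the corner with entries

$$V_{q+k,j}=-\tfrac12Y_{kj},\qquad V_{2q+i,j}=\tfrac12(MY)_{ij},\qquad i,j,k\le q,$$

and zeros elsewhere. All forms (4.3) vanish on it. Using the last row and column, complete it to a matrix with zero row and column sums. This matrix lies in $\Lambda-X^0$, so it lifts to a vector $v(Y)\in\ker E$. By lifting a basis, we may take $v(Y)$ linear in $Y$.

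Let $\varphi^{ij}$ be the coefficient vector of the right side of (4.3), padded with zeros for $z$ and $w$. It is orthogonal to $\ker E$. Let $\lambda^{ij}$ be the corresponding vector from Lemma 4.2.

For a rational $q\times q$ matrix $G$, put $D_G=\sum_{i,k}G_{ik}D_{ik}$, where $D_{ik}$ is the partial derivative with respect to $m_{ik}$. Since $V_{ij}=0$ and $\xi_{q+k,j}(V)=-Y_{kj}$ for $i,j,k\le q$, we get $(D_G\varphi^{ij})^Tv(Y)=(GY)_{ij}$. Now (4.1) gives

$$(GY)_{ij}=\sum_{(p,r):\,E_{pr}\ne0}\lambda^{ij}_p\,(D_GE_{pr})\,v_r(Y),\qquad i,j\le q. \tag{4.4}$$

Each $(D_GE_{pr})\,v_r(Y)$ is a linear form in $G$ times a linear form in $Y$, and it does not depend on $(i,j)$. As an identity of bilinear forms, (4.4) extends to real $G$. It multiplies $q\times q$ matrices with one product per nonzero of $E$. Theorem 2.1 completes the proof. ■

Theorems 3.1 and 4.3 settle the exponent.

**Corollary 4.4.** *For each $\nu$, the sparsest model equivalent to $\Phi_\nu$ has $n^{\omega+o(1)}$ nonzeros in the worst case. This remains true for symmetric flows and distances in $\{1,2\}$.*

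## 5 Tighter linearizations and typical instances

A model that is tighter than $\Phi_\nu$ need not have the breakpoints used above. In this section we use only slopes of $\psi$ and take second derivatives. The difficulty is the last term of (4.2), which reflects that the coefficients may contain precomputed products of flows and distances. We deal with it by using many points of $S_n$ at once.

**Lemma 5.1.** *Let $G$ be $N\times m$ and $H$ be $m\times N$. Suppose that the forms $\langle Z,GH\rangle$, for $Z$ in a subspace $L$ of dimension at least $N^2/2$, lie in the span of $r$ products. Then $R(N,m,N)\le r(1+2\log_2N)$.*

**Proof** For signed permutation matrices $J,J'$, a change of variables shows that $r$ products also suffice for the subspace $JLJ'$. The average of the orthogonal projections onto these subspaces is $(\dim L/N^2)I$. Indeed, the signs cancel the off-diagonal entries and the permutations equalize the diagonal ones.

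Hence, for any subspace $K$, some $L'=JLJ'$ satisfies

$$\operatorname{tr}(\mathrm{pr}_K\,\mathrm{pr}_{L'}\,\mathrm{pr}_K)\ge\tfrac12\dim K.$$

This operator has eigenvalues in $[0,1]$ and rank $\dim K-\dim(K\cap L'^{\perp})$. Thus $\dim(K\cap L'^{\perp})\le\frac12\dim K$. Starting from $K=\mathbb R^{N\times N}$ and repeating, we find at most $1+2\log_2N$ such subspaces whose sum is $\mathbb R^{N\times N}$. ■

Call an instance *generic* if the nonzero entries of $A$ and $B$ are jointly algebraically independent, where mirror entries of a symmetric matrix count once. Call a coefficient *mixed* if it is algebraic neither over the field $\mathbb Q(A)$ nor over $\mathbb Q(B)$.

From now on let $q=\lfloor(n-1)/2\rfloor$. For $i,j,k,l\le q$, put

$$\hat A_{ik}=a_{i,q+k}-a_{in},\qquad \hat B_{jl}=b_{j,q+l}-b_{jn},\qquad V^{kl}=(e_{q+k}-e_n)(e_{q+l}-e_n)^T.$$

For $P\in\Pi_q$ we then have

$$\sum_{i,j\le q}P_{ij}\,g_{ij}(V^{kl})=(\hat A^TP\hat B)_{kl}. \tag{5.1}$$

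**Lemma 5.2.** *Consider a generic instance with $a_{i,q+k}\neq0$ and $b_{j,q+l}\ne0$ for $i,j,k,l\le q$, and a model with $s$ nonzeros whose value function is finite on $S_n$. Let $\Gamma$ be a set of at most $3n^2$ real numbers. Suppose that for each $P\in\Pi_q$ there are a point $X_P\in S_n$ and numbers $\gamma^P_{kl}$ in the rational span of $\Gamma$ with*

$$\big(V^{kl},\ (\hat A^TP\hat B)_{kl}+\gamma^P_{kl}\big)\in T(X_P),\qquad k,l\le q. \tag{5.2}$$

*Let $d$ be $3n^2$ plus the number of mixed coefficients. Then, with absolute implied constants,*

$$s=\Omega\big(n^\omega(d/n^2)^{\omega/6-1}/\log n\big)\qquad\text{and}\qquad s=\Omega(n^\sigma/\log n). \tag{5.3}$$

**Proof** We may assume that $n$ is large and $s\le n^3$. Note that $d\le2s$.

For rational $q\times q$ matrices $G$ and $H$, let $D_G$ be the combination of the partial derivatives with respect to the $a_{i,q+k}$, with weights $G_{ik}$. Define $D'_H$ in the same way from the $b_{j,q+l}$. Then

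$$D_GD'_H(\hat A^TP\hat B)=G^TPH.$$

Each real number $\gamma$ defines a bilinear form $(G,H)\mapsto D_GD'_H\gamma$. This form is zero unless $\gamma$ is mixed, as one sees by differentiating minimal polynomials. If $\gamma$ is algebraic over $\mathbb Q(A)$, then $D'_H\gamma=0$. If it is algebraic over $\mathbb Q(B)$, then $D'_H\gamma$ lies in $\mathbb Q(B,\gamma)$, on which $D_G$ vanishes.

Let $U$ be the real span of the forms defined by the entries of the constraint matrix and by the elements of $\Gamma$. Then $\dim U\le d$, and $U$ does not depend on $P$.

Fix $P$ and apply Lemma 4.1 at $X_P$. The space $T(X_P)$ is the graph of a linear functional on a space of matrices. Extend this functional to $V\mapsto\langle Z,V\rangle$. Then $\varphi=(Z,-1,0)$ is orthogonal to $\ker E$.

Lift the pairs (5.2) to vectors $v^{kl}\in\ker E$. Since $V^{kl}$ has integer entries,

$$(D_GD'_H\varphi)^Tv^{kl}=D_GD'_H\langle Z,V^{kl}\rangle=(G^TPH)_{kl}+D_GD'_H\gamma^P_{kl}.$$

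By (4.2), this equals

$$\sum_{(p,r):\,E_{pr}\ne0}v^{kl}_r\Big[(D_G\lambda_p)(D'_HE_{pr})+(D_GE_{pr})(D'_H\lambda_p)+\lambda_p\,D_GD'_HE_{pr}\Big].$$

Hence all entries of $G^TPH$ lie in $W_P+U$, where $W_P$ is spanned by at most $2s$ products.

We now combine several matrices $P$. Put

$$c=1+\lceil\sqrt{2d}/q\rceil,\qquad m=\lfloor q/c\rfloor,\qquad N=(c-1)q.$$

Then $c=\Theta(\sqrt d/n)=O(\sqrt n)$, $m\ge q/(2c)$ and $N^2\ge2d$. Divide the first $(c-1)m$ rows of $G$ into $m\times q$ blocks $G_1,\dots,G_{c-1}$, and set its other rows to zero. Do the same for $H$, and restrict all forms accordingly.

Choose at most $c^2$ matrices $Q\in\Pi_c$ with the same linear span as $\Pi_c$. For each of them take $P=(Q\otimes I_m)\oplus I_{q-cm}$. Let $W$ be the sum of the corresponding spaces $W_P$. It is spanned by at most $2sc^2$ products.

The span of $\Pi_c$ contains every matrix with zero row and column sums. In particular it contains $(e_\alpha-e_c)(e_\beta-e_c)^T$ for $\alpha,\beta<c$. Hence all entries of every $G_\alpha^TH_\beta$ lie in $W+U$. These matrices are the blocks of $\widetilde G\widetilde H$, where

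$$\widetilde G=(G_1\ \cdots\ G_{c-1})^T,\qquad \widetilde H=(H_1\ \cdots\ H_{c-1})$$

are arbitrary $N\times m$ and $m\times N$ matrices.

The subspace $\{Z\in\mathbb R^{N\times N}:\langle Z,\widetilde G\widetilde H\rangle\in W\}$ has codimension at most $\dim U\le N^2/2$. Lemma 5.1 and Theorem 2.1 give

$$(N^2m)^{\omega/3}\le2sc^2(1+2\log_2N).$$

Since $N^2m=\Omega(cn^3)$, we obtain $s=\Omega(n^\omega c^{\omega/3-2}/\log n)$. This is the first bound in (5.3). Inserting $d\le2s$ gives $s^{2-\omega/6}=\Omega(n^{2+2\omega/3}/\log n)$, which implies the second. ■

Our first application uses faces of $S_n$ on which even KBL is exact, so that a tighter model has no freedom there.

**Theorem 5.3.** *Consider a generic instance in which $a_{ik}>0$ exactly when $i\le q<k$, and all off-diagonal entries of $B$ are positive. Every model as tight as $\Phi_0$, and hence every model as tight as $\Phi_1$ or $\Phi_2$, has $\Omega(n^\sigma/\log n)$ nonzeros. If only $O(n^2)$ of its coefficients are mixed, it has $\Omega(n^\omega/\log n)$ nonzeros.*

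**Proof** The function $\psi$ is finite on $S_n$, because $\Phi_0\le\psi\le\max_{\Pi_n}f$ by convexity. For $P\in\Pi_q$, consider the face and the linear function

$$F_P=\{P\oplus X':X'\in S_{n-q}\},\qquad f_P(X)=\sum_{i,j\le q}P_{ij}\,g_{ij}(X).$$

Since $g_{ij}=0$ for $i>q$, we have $f=f_P$ at the vertices of $F_P$. Convexity gives $\psi\le f_P$ on $F_P$.

On the other hand, all $y_{ij}$ in (2.1) are nonnegative, and $y_{ij}\ge g_{ij}(X)$ when $x_{ij}=1$. Thus $\psi\ge\Phi_0\ge f_P$ on $F_P$.

It follows that $\psi=f_P$ on $F_P$. The matrices $V^{kl}$ are parallel to this face. By (5.1), condition (5.2) holds at its barycenter with $\Gamma=\emptyset$. Now apply Lemma 5.2. ■

In the model of Theorem 3.1, only the coefficients $\ell^\nu_{ij}$ and $u_{ij}$ can be mixed. The last bound of Theorem 5.3 therefore has the optimal exponent. For unrestricted models, Theorems 3.1 and 5.3 together with (1.2) give the following equivalence.

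**Corollary 5.4.** *Fix $\nu\in\{0,1,2\}$. The instances satisfying Assumption 2.1 have models as tight as $\Phi_\nu$ with $n^{2+o(1)}$ nonzeros in the worst case if and only if $\omega=2$.*

The second application covers almost every instance, and also almost every symmetric instance.

**Theorem 5.5.** *Consider a generic instance in which all off-diagonal entries of $A$ and $B$ are positive. For each $\nu$, every model equivalent to $\Phi_\nu$ has $\Omega(n^\sigma/\log n)$ nonzeros.*

**Proof** The entries within each row of $A$ or $B$ are distinct. By the rearrangement inequality, the permutations attaining $u_{ij}$ and $\ell^2_{ij}$ are unique, and the first has $x_{ij}=1$.

Let $X\in\Pi_n$. If $x_{ij}=0$, then $h_{ij}(X)=g_{ij}(X)-u_{ij}<0$. If $x_{ij}=1$, then $h_{ij}(X)\ge g_{ij}(X)-\ell^2_{ij}$, which is positive unless $X$ is the permutation attaining $\ell^2_{ij}$. Call these at most $n^2$ permutations exceptional.

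For large $n$ we have $(n-q)!>n^2$. We can therefore fix $P'\in\Pi_{n-q}$ such that $P\oplus P'$ is not exceptional for any $P\in\Pi_q$. Let $\pi$ be the permutation of $P\oplus P'$. In a neighborhood of this vertex,

$$\Phi_\nu(X)=\sum_{i,j}\ell^\nu_{ij}x_{ij}+\sum_ih_{i\pi(i)}(X).$$

Take a positive $X_P\in S_n$ inside this neighborhood. By (5.1), the slope at $X_P$ along $V^{kl}$ is

$$(\hat A^TP\hat B)_{kl}+\sum_{i>q}g_{i\pi(i)}(V^{kl})$$

plus an integer combination of the numbers $\ell^\nu_{ij}$ and $u_{ij}$. The $q^2$ sums over $i>q$ do not depend on $P$. Let $\Gamma$ consist of these sums and of all $\ell^\nu_{ij}$ and $u_{ij}$. Then $|\Gamma|\le3n^2$, and Lemma 5.2 applies. ■

Finally, the hard instances need not be irrational.

**Proposition 5.6.** *The bound of Theorem 4.3, and the bounds $\Omega(n^\sigma/\log n)$ of Theorems 5.3 and 5.5, still hold when the algebraically independent entries are replaced by suitable positive integers with $n^{O(1)}$ bits.*

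**Proof** Regard those entries as positive parameters. Let $s\le n^3$ be the largest integer below the bound in question. Let $\mathcal Z$ be the set of parameter vectors that admit a model of the required kind with at most $s$ nonzeros. Such a model needs at most $s$ constraints and $s$ auxiliary variables.

Membership in $\mathcal Z$ says that there are coefficients with two properties:

1. Every feasible point satisfies $z\ge\Phi_\nu(X)$.
2. Every $X\in S_n$ (for Theorem 5.3, every $X\in\Pi_n$) extends to a feasible point with $z\le\Phi_\nu(X)$.

This is a formula with three quantifier blocks, $n^{O(1)}$ variables and $2^{n^{O(1)}}$ polynomials of bounded degree. Quantifier elimination with a fixed number of blocks [4, Chapter 14] describes $\mathcal Z$ by the signs of $2^{n^{O(1)}}$ nonzero polynomials of degree $2^{n^{O(1)}}$.

The set $\mathcal Z$ contains no algebraically independent point, so it has empty interior. It therefore lies in the zero set of the product of these polynomials. A nonzero polynomial of degree $\Delta$ does not vanish at all points with coordinates in $\{1,\dots,\Delta+1\}$, and here $\Delta=2^{n^{O(1)}}$. ■

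## 6 Conclusions and further work

Under Assumption 2.1, the $\Theta(n^4)$ nonzeros of the Xia–Yuan linearization can be reduced to $n^{\omega+o(1)}$ without changing its relaxation, and this exponent is optimal in the worst case. If $\omega>2$, no model that is as tight can always have nearly quadratic size, although exactness alone costs only $O(n^2\log n)$ nonzeros. These statements are asymptotic, and we make no claim about running times in a solver.

Two questions remain. For unrestricted models that are only required to be as tight as XYL, we have placed the optimal exponent in $[\sigma,\omega]$ but have not determined it. The same gap is left for equivalent models of almost every instance. Also, our hard integer instances have entries with polynomially many bits. The method says nothing about 0–1 data, for which sparser models may exist.
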